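# When Bernoulli Perturbations Are Exactly Optimal for Simultaneous Perturbation Stochastic Approximation in Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sadegh and Spall proved that symmetric Bernoulli perturbations are asymptotically optimal for simultaneous perturbation stochastic approximation (SPSA), and left the finite sample problem open. This paper compares exact risks after $n$ iterations. The competing laws are bounded, have bounded inverse second moments, and are invariant under sign changes and permutations of the components, which may be dependent. For a quadratic loss and integrable noise independent of the perturbations, a Bernoulli law is optimal for every $n$, all gains, and every convex criterion. The main result concerns strongly convex losses with a bounded Hessian and a bounded, uniformly continuous third derivative. It assumes standard gains and independent, centered, nondegenerate noise with bounded fourth moments. Beyond a single threshold $n_0$, every non-Bernoulli law used at all iterations has a strictly larger mean square error than the Bernoulli law of equal variance. If the third derivative is small enough, $n_0=1$. Two examples show that Bernoulli optimality can fail at any prescribed $n$, either for a probability criterion or for a suitably chosen nonquadratic loss.

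**Index Terms—** Convex order, finite sample analysis, optimal probability distribution, SPSA, stochastic approximation.

## I. INTRODUCTION

Suppose that a loss function $L(\theta)$ of $p$ parameters must be minimized from noisy measurements of its values. The SPSA algorithm [1] takes two measurements per iteration, on either side of the current estimate along a random perturbation vector. The user chooses the law of this vector, and would like the choice that is most accurate for the available number of measurements.

Sadegh and Spall [2] solved this problem for the limiting distribution of the estimate. Among laws with i.i.d. symmetric components, they found that a symmetric Bernoulli law is optimal for the mean square error (MSE) and for a probability criterion. They proposed the finite sample case as a problem for further work.

The evidence on that case has been mixed. On empirical grounds, Hutchison [3] conjectured that Bernoulli perturbations remain optimal in small samples if the algorithm is optimally tuned (see the account in [4]). The closest analysis is that of Cao [4], who gave conditions under which a segmented uniform law is better after one iteration, the two laws being run with their own gains. Other work compares different gradient approximations [5], [6], minimizes the variance of one gradient approximation as the perturbation size vanishes [7], or calibrates that size [8]. To our knowledge, the minimizer of the exact risk after $n$ iterations has not been identified.

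This paper establishes three facts, for a class of laws that contains the class of [2].

1. For quadratic losses, a Bernoulli run is at least as good as any competitor at every horizon, for all convex criteria at once (Proposition 1). This proves the conjecture of [3] for quadratic losses.
2. For smooth, strongly convex losses, under A1)–A4) below, the best single law for the exact MSE is Bernoulli for all $n\ge n_0$. For nearly quadratic losses this holds for all $n$ (Proposition 2, the main result).
3. Some restriction is necessary. For each $n$, the probability of hitting a sufficiently small ball can favor a non-Bernoulli law (Proposition 3). For each $n$, there is also a smooth, strongly convex loss on which a non-Bernoulli run has a smaller MSE than every Bernoulli run, whatever its deterministic tuning (Proposition 4). The conjecture is therefore false in general.

The second fact does not follow from a rate of convergence in the limit theorem. Such a rate would show only that the best law approaches a Bernoulli law. To exclude competitors arbitrarily close to Bernoulli, the error in the comparison must be proportional to the asymptotic advantage itself. We obtain an error of this kind from a coupling.

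Section II states the assumptions. Section III compares perturbation laws, and Section IV studies a two-dimensional problem with free gains. Section V concludes.

## II. PROBLEM FORMULATION

Write $g=\nabla L$ and let $|\cdot|$ be the Euclidean norm. From a deterministic $\hat\theta_1$, SPSA computes

$$\hat\theta_{k+1}=\hat\theta_k-a_kW_k\Big[h_k(\hat\theta_k,\Delta_k)+\frac{\epsilon_k}{2c_k}\Big],\qquad h_k(\theta,z)=\frac{L(\theta+c_kz)-L(\theta-c_kz)}{2c_k}.\tag{1}$$

Here $\Delta_k$ is the perturbation, $W_k=(\Delta_{k1}^{-1},\dots,\Delta_{kp}^{-1})^\top$, and $\epsilon_k$ is the difference of the two measurement errors. The estimate after $n$ iterations is $\hat\theta_{n+1}$.

A *Bernoulli run* with magnitudes $b_k$ uses $\Delta_k=b_kS_k$, where the $S_k$ are independent and uniform on $\{-1,1\}^p$. Its iterates are written $\theta_k$, without a hat, and $\theta_1=\hat\theta_1$.

We use the following assumptions.

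**A1)** $a_k=a/k^\alpha$ and $c_k=1/k^\gamma$, where $a>0$, $0<\alpha\le1$, $\beta=\alpha-2\gamma>0$, and $3\gamma\ge\alpha/2$. If $\alpha=1$, then $a\mu>\beta/2$, with $\mu$ as in A4).

**A2)** The $\epsilon_k$ are independent of each other and of the perturbations. They satisfy $E\epsilon_k=0$, $E\epsilon_k^2\ge\sigma^2>0$, and $E\epsilon_k^4\le\bar\sigma^4$.

**A3)** The $\Delta_k$ are independent. The law of each is invariant under permutations and sign changes of the components. Moreover, $0<|\Delta_{ki}|\le\alpha_0$ and $E\Delta_{ki}^{-2}\le\alpha_1^2$. Such laws are called *allowable*.

**A4)** $L\in C^3(\mathbb R^p)$ and $\mu I\preceq\nabla^2L\preceq\Lambda I$ with $\mu>0$. The third derivative $D^3L$ is uniformly continuous, and $T=\sup\|D^3L\|\le T_0$. The minimizer $\theta^*$ satisfies $|\hat\theta_1-\theta^*|\le R$.

Conditions A2) and A4) are stronger than their counterparts in [2]. We impose global conditions because an exact risk depends on the loss away from $\theta^*$.

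Put

$$\xi_k^2=E\Delta_{k1}^2,\qquad\rho_k^2=E\Delta_{k1}^{-2},\qquad\nu_k=\rho_k^2-\xi_k^{-2}.$$

By the Schwarz inequality, $\nu_k\ge0$, with equality exactly for Bernoulli laws. We drop the index when one law is used at all iterations. The asymptotic MSE in [2] has the form $K_1\rho^2+K_2\xi^4$, so switching to the Bernoulli law $\pm\xi$ lowers it by $K_1\nu$. We seek a finite sample version of this improvement.

Fix $\tau\in(0,\beta/2]$, with $a\mu>\beta/2+\tau$ if $\alpha=1$. Let $\omega(t)=\sup_{|x-y|\le t}\|D^3L(x)-D^3L(y)\|$, and define

$$\eta_n=n^{-\tau}\Big(T+\max_{k\le n}k^\tau\omega(c_k)\Big).\tag{2}$$

This quantity measures the effect of the nonquadratic part of $L$, and does not involve the perturbation law. Since $\omega\le2T$, we have $\eta_n\le3T$. Splitting the maximum at $k=\sqrt n$ shows that $\eta_n\to0$.

In Section III, $C$ denotes a positive constant that may change from line to line. It depends only on $p,a,\alpha,\gamma,\tau,\sigma,\bar\sigma,\alpha_0,\alpha_1,\mu,\Lambda,T_0,R$, and the constant $\kappa$ in (6). In particular, it does not depend on $n$ or on the choice of allowable laws.

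## III. OPTIMAL PERTURBATIONS IN FINITE SAMPLES

Section III-A constructs the coupling and treats quadratic losses. Section III-B treats the MSE for general losses, and Section III-C the probability criterion.

### A. Convex Criteria for Quadratic Losses

Martingale couplings are a classical way to compare convex expectations [9], and averaging over auxiliary signs is familiar from the contraction principle [10]. For SPSA, the signs must correct the means of all ratios and all reciprocals simultaneously. Below, $\circ$ denotes the componentwise product.

**Lemma 1:** Let $\Delta$ have an allowable law and let $b\ge E|\Delta_1|$. There is a random vector $U$ such that $(|U_i|)_i$ has the law of $(|\Delta_i|)_i$ and

$$E(U_j/U_i)=1,\qquad E(1/U_i)=1/b\qquad\text{for all }i,j.\tag{3}$$

*Proof:* Let $X_i=|\Delta_i|$, $x_+=p^{-1}\sum X_i$, and $x_-=p^{-1}\sum X_i^{-1}$. Then $x_+x_-\ge1$. For $p\ge2$, the average of $X_j/X_i$ over ordered pairs $i\ne j$ is

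$$\lambda=\frac{px_+x_--1}{p-1}.$$

For $p=1$, put $\lambda=1$. In both cases $1\le\lambda\le2x_+x_--1\le(x_+x_-)^2$.

Given $X$, let $F_1,\dots,F_p$ be independent signs with mean $\lambda^{-1/2}$. Since $X$ is exchangeable and $\lambda$ is a symmetric function of $X$,

$$E(F_iF_jX_j/X_i)=E(\lambda^{-1}X_j/X_i)=1\qquad(i\ne j).$$

For the same reason,

$$w:=E(F_i/X_i)=E(\lambda^{-1/2}x_-)\ge E(1/x_+)\ge1/EX_1\ge1/b.$$

Let $F_0$ be a further independent sign with mean $1/(bw)\in(0,1]$. Then $U_i=F_0F_iX_i$ satisfies (3). □

Given allowable laws and numbers $b_k\ge E|\Delta_{k1}|$, take vectors $U_k$ from Lemma 1, independent of each other, of the $S_k$, and of the noise. Then $\Delta_k=S_k\circ U_k$ has the prescribed law. Run (1) with these perturbations, and run the Bernoulli recursion with the same $S_k$ and $\epsilon_k$.

Let $E_U$ denote averaging over all the $U_k$, with the signs $S_k$ and the noise held fixed. By (3),

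$$E_U(W_k\Delta_k^\top)=S_kS_k^\top,\qquad E_UW_k=S_k/b_k.\tag{4}$$

**Proposition 1:** Let $L$ be quadratic, let the gains $a_k$ and $c_k>0$ be arbitrary deterministic numbers, and assume A3). Let the noise be any integrable sequence independent of the perturbations. If $b_k\ge E|\Delta_{k1}|$ for all $k$, then for every $n$ and every convex $\Phi:\mathbb R^{pn}\to\mathbb R$,

$$E\Phi(\hat\theta_2,\dots,\hat\theta_{n+1})\ge E\Phi(\theta_2,\dots,\theta_{n+1}).\tag{5}$$

In particular, (5) holds with $b_k=\xi_k$, and the Bernoulli law $\pm\alpha_0$ is optimal among all allowable sequences of laws.

*Proof:* Here $h_k(\theta,z)=z^\top g(\theta)$ and $g$ is affine. The iterate $\hat\theta_k$ does not involve $U_k$, so (4) gives

$$E_U\hat\theta_{k+1}=E_U\hat\theta_k-a_kS_kS_k^\top g(E_U\hat\theta_k)-\frac{a_k\epsilon_k}{2c_kb_k}S_k.$$

This is the Bernoulli recursion. Hence $E_U\hat\theta_k=\theta_k$ for all $k$, and Jensen's inequality yields (5). □

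*Remark 1:* In the quadratic example of [4], a segmented uniform law of unit variance outperforms the Bernoulli law $\pm1$ over the first few iterations. By (5), that advantage is due to the different gains. The Bernoulli law, run with its competitor's gains, does at least as well at every iteration.

### B. MSE

We treat all continuously differentiable criteria $\varphi$ for which there is a $\kappa>0$ such that

$$\varphi(y)\ge\varphi(x)+\nabla\varphi(x)^\top(y-x)+\kappa|y-x|^2,\qquad|\nabla\varphi(x)|\le|x-\theta^*|/\kappa\tag{6}$$

for all $x,y$. Examples are the squared error $|x-\theta^*|^2$, any positive definite weighting of it, and the excess loss $L(x)-L(\theta^*)$.

The proof uses a stability estimate in the manner of Chung's lemma [11]. For a random element $z$ of a Hilbert space, write $\|z\|_q=(E|z|^q)^{1/q}$.

**Lemma 2:** Assume A1), and let $q\in\{2,4\}$ and $0\le t\le\beta/2+\tau$. Let $z_k$ be a Hilbert space valued sequence, adapted to a filtration $\mathcal G_k$, with

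$$z_{k+1}=z_k-a_k(H_kz_k+G_k).$$

Let $H_k$ be $\mathcal G_k$-measurable and self-adjoint, with spectrum in $[\mu,\Lambda]$. Suppose that $\|z_1\|_q\le M$ and, for $k\le n$,

$$\|E(G_k|\mathcal G_k)\|_q\le Cc_k\|z_k\|_q+Mk^{-t},\qquad\|G_k\|_q\le C\|z_k\|_q+Mk^{\alpha/2-t}.$$

Then $\|z_k\|_q\le CMk^{-t}$ for $k\le n+1$.

*Proof:* If $x$ is $\mathcal G_k$-measurable and $E(v|\mathcal G_k)=0$, then $\|x+v\|_q^2\le\|x\|_q^2+4\|v\|_q^2$. For $q=2$, this follows from orthogonality. For $q=4$, take expectations in

$$|x+v|^4\le|x|^4+4|x|^2\langle x,v\rangle+8|x|^2|v|^2+3|v|^4$$

and apply the Schwarz inequality.

Put $y_k=\|z_k\|_q$. Since $\|I-a_kH_k\|\le1-\mu a_k+Ca_k^2$,

$$y_{k+1}^2\le\big[(1-\mu a_k+Ca_k(a_k+c_k))y_k+a_kMk^{-t}\big]^2+Ca_k^2\big(y_k^2+M^2k^{\alpha-2t}\big).$$

Choose $\mu'\in(0,\mu)$, with $a\mu'>\beta/2+\tau$ if $\alpha=1$. There is a constant $k_0$ such that, for $k\ge k_0$, we have $2\mu'a_k\le1$, $2\mu'a_k-2t/k\ge a_k/C$, and

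$$y_{k+1}^2\le(1-2\mu'a_k)y_k^2+Ca_kM^2k^{-2t}.$$

Also $y_k\le CM$ for $k\le k_0$. The claim follows by induction, because $(k+1)^{-2t}\ge(1-2t/k)k^{-2t}$. □

**Proposition 2:** Assume A1)–A4) and (6). Let $\theta_k$ be the Bernoulli run with magnitudes $b_k=\xi_k$. Then, for every $n\ge1$,

$$E\varphi(\hat\theta_{n+1})-E\varphi(\theta_{n+1})\ge n^{-\beta}\Big(C^{-1}\min_{n/2\le k\le n}\nu_k-C\eta_n\max_{k\le n}\nu_k\Big).\tag{7}$$

Consequently, there is a constant $\eta_*>0$ with the following property. Whenever $\eta_n\le\eta_*$, every allowable law used at all iterations satisfies

$$E\varphi(\hat\theta_{n+1})-E\varphi(\theta_{n+1})\ge C^{-1}n^{-\beta}(\rho^2-\xi^{-2}).\tag{8}$$

The minimum of the exact risk over such laws is then attained, and every minimizer is a symmetric Bernoulli law. The condition $\eta_n\le\eta_*$ holds for all $n\ge n_0$, where $n_0$ does not depend on the law. It holds for all $n\ge1$ if $T\le\eta_*/3$.

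*Proof:* Take $\theta^*=0$ and use the coupling of Section III-A. Put $\delta_k=\hat\theta_k-\theta_k$, and denote the minimum and maximum in (7) by $\underline\nu$ and $\bar\nu$. We show that $\delta_{n+1}$ has a substantial second moment but a very small conditional mean.

Let $\mathcal G_k$ be generated by $(S_j,\epsilon_j)_{j<k}$. At iteration $k$, let $E_S$ denote averaging over $(S_k,\epsilon_k)$ alone. Write $|X|_U=(E_U|X|^2)^{1/2}$. Note that A1) gives $c_k^2\le k^{-\beta/2}$ and $1/c_k=k^{\alpha/2-\beta/2}$.

*Step 1: Estimates for one perturbation.* Drop the index $k$, and put $\Delta^\circ=\xi S$ and $W^\circ=S/\xi$. We have $1/\alpha_1\le\xi\le\alpha_0$. By (3),

$$E(1/U_i-1/\xi)^2=\nu.\tag{9}$$

The identity $U_i-\xi=-\xi U_i(1/U_i-1/\xi)$ gives $E(U_i-\xi)^2\le C\nu$. Since $EU_i^2=\xi^2$, we also have

$$0\le\xi-EU_i=E(U_i-\xi)^2/(2\xi)\le C\nu.$$

Let $\|f\|$ be the $C^2$ norm of a function $f$ on $[-\alpha_0,\alpha_0]^p$. For each fixed $S$,

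$$|Wf(\Delta)-W^\circ f(\Delta^\circ)|_U\le C\sqrt\nu\,\|f\|,\qquad|E_U[Wf(\Delta)]-W^\circ f(\Delta^\circ)|\le C\nu\|f\|.\tag{10}$$

To see this, write the difference as $(W-W^\circ)f(\Delta)+W^\circ[f(\Delta)-f(\Delta^\circ)]$. The first bound follows at once. For the second, $E_U(W-W^\circ)=0$ lets us replace $f(\Delta)$ by $f(\Delta)-f(\Delta^\circ)$ in the first term and apply the Schwarz inequality. In the other term, use Taylor's formula and the bounds on $\xi-EU_i$ and $E(U_i-\xi)^2$.

*Step 2: The recursion for $\delta_k$.* Put $r_k(\theta,z)=h_k(\theta,z)-z^\top g(\theta)$. Then

$$r_k(\theta,z)=\frac12\int_{-1}^1z^\top[g(\theta+sc_kz)-g(\theta)]\,ds,\qquad\nabla_z^2r_k=\frac{c_k^2}2\int_{-1}^1D^3L(\theta+sc_kz)[z]\,ds.$$

Both $r_k$ and $\nabla_zr_k$ vanish at $z=0$, and $\omega$ is subadditive. Hence, uniformly in $\theta$ and in $z\in[-\alpha_0,\alpha_0]^p$,

$$\|r_k(\theta,\cdot)\|\le CTc_k^2,\qquad|\nabla_\theta r_k|\le CTc_k,\qquad\|\nabla_\theta^2r_k\|\le CT,\tag{11}$$

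$$\Big\|r_k(\theta,\cdot)-\frac{c_k^2}6D^3L(\theta)[\cdot,\cdot,\cdot]\Big\|\le Cc_k^2\omega(c_k).\tag{12}$$

Subtracting the two runs gives

$$\delta_{k+1}=\delta_k-a_k(A_k+B_k+J_k+N_k),\tag{13}$$

where

$$\begin{aligned}
A_k&=W_k\Delta_k^\top[g(\hat\theta_k)-g(\theta_k)],\\
B_k&=W_k[r_k(\hat\theta_k,\Delta_k)-r_k(\theta_k,\Delta_k)],\\
J_k&=W_kr_k(\theta_k,\Delta_k)-W_k^\circ r_k(\theta_k,\Delta_k^\circ),\\
N_k&=(W_k\Delta_k^\top-S_kS_k^\top)g(\theta_k)+(W_k-W_k^\circ)\epsilon_k/(2c_k).
\end{aligned}$$

Since $E_S(W_k\Delta_k^\top)=I$, we have $E_SN_k=0$. By (4), $E_UN_k=0$ as well. Next,

$$|J_k|_U\le CT\sqrt{\nu_k}\,c_k^2,\qquad|E_UJ_k|\le CT\nu_kc_k^2,\qquad|E_SE_UJ_k|\le C\nu_kc_k^2\omega(c_k).\tag{14}$$

The first two bounds follow from (10) and (11). For the third, observe that

$$E_S\big(W_{ki}\,D^3L(\theta_k)[\Delta_k,\Delta_k,\Delta_k]\big)=L_{iii}(\theta_k)U_{ki}^2+3\sum_{j\ne i}L_{ijj}(\theta_k)U_{kj}^2,$$

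where subscripts on $L$ denote partial derivatives. Because $EU_{kj}^2=\xi_k^2$, the cubic term has the same mean in the two runs and cancels. Apply (10) to the remainder in (12).

*Step 3: Moment bounds.* The Bernoulli run has the form required by Lemma 2, with

$$H_k=\int_0^1\nabla^2L(s\theta_k)\,ds,\qquad G_k=(S_kS_k^\top-I)g(\theta_k)+W_k^\circ\Big[r_k(\theta_k,\Delta_k^\circ)+\frac{\epsilon_k}{2c_k}\Big].$$

Here $|E_SG_k|\le Cc_k^2$ and $\|G_k\|_4\le C\|\theta_k\|_4+C/c_k$. Taking $q=4$ and $t=\beta/2$ gives

$$\|\theta_k\|_4\le Ck^{-\beta/2}.\tag{15}$$

Now regard $\delta_k$ as a $\mathcal G_k$-measurable element of the Hilbert space of square integrable $\mathbb R^p$-valued functions of $(U_1,\dots,U_n)$, with norm $|\cdot|_U$. Let $H_k$ be multiplication by $\int_0^1\nabla^2L(\theta_k+s\delta_k)\,ds$, and put

$$G_k=(A_k-H_k\delta_k)+B_k+J_k+N_k.$$

In this space, the conditional expectation of $G_k$ given $\mathcal G_k$ is $E_SG_k=E_S(B_k+J_k)$. Since $\delta_k$ does not involve $U_k$, A3), (10), and (11) give

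$$|A_k|_U\le C|\delta_k|_U,\qquad|B_k|_U\le Cc_k|\delta_k|_U,\qquad|N_k|_U\le C\sqrt{\bar\nu}\,\big(|\theta_k|+|\epsilon_k|/c_k\big).$$

By these bounds, (14), and (15), Lemma 2 applies with $q=4$, $t=\beta/2$, and $M=C\sqrt{\bar\nu}$. For $Y_k=E_U|\delta_k|^2$, its conclusion reads

$$\|Y_k\|_2\le C\bar\nu k^{-\beta}.\tag{16}$$

*Step 4: The conditional mean.* Put $m_k=E_U\delta_k$. Taylor's formula in $\theta$, (4), and (11) give

$$E_UA_k=S_kS_k^\top\nabla^2L(\theta_k)m_k+O(TY_k),$$

$$E_UB_k=E_U\big[W_k\nabla_\theta r_k(\theta_k,\Delta_k)^\top\big]m_k+O(TY_k)=O(c_k|m_k|+TY_k).$$

Here $O(x)$ denotes a vector of norm at most $Cx$, and we have again used that $\delta_k$ does not involve $U_k$.

Apply $E_U$ to (13). The result has the form required by Lemma 2, with $H_k=\nabla^2L(\theta_k)$ and

$$G_k=(S_kS_k^\top-I)H_km_k+E_UJ_k+O(c_k|m_k|+TY_k).$$

By (14) and (16),

$$\|E_SG_k\|_2\le Cc_k\|m_k\|_2+C\bar\nu\big(Tk^{-\beta}+k^{-\beta/2}\omega(c_k)\big),$$

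$$\|G_k\|_2\le C\|m_k\|_2+C\bar\nu Tk^{-\beta/2}.$$

Since $\tau\le\beta/2\le\alpha/2$, definition (2) shows that the hypotheses hold with $q=2$, $t=\beta/2+\tau$, and $M=C\bar\nu n^\tau\eta_n$. Therefore

$$\|m_{n+1}\|_2\le C\bar\nu\,\eta_n\,n^{-\beta/2}.\tag{17}$$

*Step 5: The second moment.* Put $u_k=E|\delta_k|^2$ and $e_k=C\bar\nu c_k^2\omega(c_k)$. Condition on all random variables preceding iteration $k$. By (13) and (14), the conditional mean of $\delta_{k+1}$ is $\delta_k-a_kw_k$ with $|w_k|\le C|\delta_k|+e_k$. Its squared norm is at least

$$(1-s_k)|\delta_k|^2-a_ke_k^2,\qquad s_k=\min(1,Ca_k).$$

The term containing $\epsilon_k$ in (13) has mean zero and is orthogonal to the other terms. Using (9) for its second moment, we obtain

$$u_{k+1}\ge(1-s_k)u_k+a_k\Big(\frac{ap\sigma^2}4\,\nu_kk^{-\beta}-e_k^2\Big).\tag{18}$$

Iterate (18) over $n/2\le k\le n$. On this range $\omega(c_k)\le2\eta_n$. Also $\bar\nu\le\alpha_1^2$ and $\eta_n\le3T_0$, so $e_k^2\le C\bar\nu\eta_nn^{-\beta}$. The numbers $a_k$ and $s_k$ are within constant factors of each other, and the sum of $a_k$ over the range is at least $a/2$. Hence

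$$\sum_{n/2\le k\le n}s_k\prod_{k<j\le n}(1-s_j)=1-\prod_{n/2\le k\le n}(1-s_k)\in[C^{-1},1].$$

It follows that

$$E|\delta_{n+1}|^2\ge n^{-\beta}\big(C^{-1}\underline\nu-C\eta_n\bar\nu\big).\tag{19}$$

*Step 6: Conclusion.* The Bernoulli run does not involve the $U_k$. By (6),

$$\begin{aligned}
E\varphi(\hat\theta_{n+1})-E\varphi(\theta_{n+1})&\ge E\big[\nabla\varphi(\theta_{n+1})^\top m_{n+1}\big]+\kappa E|\delta_{n+1}|^2\\
&\ge-\kappa^{-1}\|\theta_{n+1}\|_2\|m_{n+1}\|_2+\kappa E|\delta_{n+1}|^2.
\end{aligned}$$

Inserting (15), (17), and (19) proves (7).

For a single law, $\underline\nu=\bar\nu=\nu$. Thus (8) follows with $\eta_*=1/(2C^2)$, where $C$ is the constant in (7). Every non-Bernoulli law has $\nu>0$, so it is strictly improved by an allowable Bernoulli law. The Bernoulli risk is continuous in the magnitude on $[1/\alpha_1,\alpha_0]$ by dominated convergence, and so attains its minimum. The last two assertions follow from $\eta_n\to0$ and $\eta_n\le3T$. □

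*Remark 2:* The improving law $\pm\xi$ is found without any model of the loss or the noise. One threshold $n_0$ serves all losses that share the constants in A4) and a modulus of continuity. If $D^3L$ is Lipschitz and we take $\tau\le\gamma$, then $\eta_n=O(n^{-\tau})$.

*Remark 3:* For the MSE, the optimality of a Bernoulli law among single laws persists if the inverse moment bound is deleted from A3). Pairing the two signs of $\Delta_{ki}$ gives

$$|E_S[W_{ki}r_k(\theta,\Delta_k)]|\le\sup_z|\nabla_zr_k|\le CTc_k^2,$$

with $C$ independent of $\alpha_1$. Apply Step 5 to $\hat\theta_k$ in place of $\delta_k$, with $e_k=CTc_k^2$ and $\rho^2$ in place of $\nu_k$. This gives $E|\hat\theta_{n+1}-\theta^*|^2\ge n^{-\beta}(\rho^2/C-C)$, again with $C$ independent of $\alpha_1$. If $\rho=\infty$, the last noise term makes the MSE infinite. By (15), the law $\pm\alpha_0$ has MSE at most $Cn^{-\beta}$. Laws with $\rho$ above a fixed constant are therefore never optimal, and Proposition 2 covers the others.

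### C. Probability Criterion

The second criterion of [2] is $\Pr(Z\in V)$, where $Z$ is the normalized error and $V$ is a bounded symmetric region. An integrated version of it behaves like the criteria above.

Let $Z=n^{\beta/2}(\hat\theta_{n+1}-\theta^*)$, and let $V$ be the unit ball of a norm $|\cdot|_V$. Then

$$\int_1^\infty\Pr(Z\notin sV)\,ds=E(|Z|_V-1)_+.$$

The integrand on the right is convex and Lipschitz in $Z$. For a quadratic loss, Proposition 1 shows that a Bernoulli law minimizes this quantity at every $n$. Under A1)–A4), Jensen's inequality and (17) show that switching to $\pm\xi_k$ can increase it by at most $C\eta_n\bar\nu\sup_{|x|=1}|x|_V$.

For the probability itself, there is no result valid for all regions.

**Proposition 3:** There is a quadratic problem satisfying A1)–A4), and an allowable law with i.i.d. components, with the following property. For every $n$ there is a radius $t>0$ for which this law gives a larger value of $\Pr(|\hat\theta_{n+1}-\theta^*|\le t)$ than every Bernoulli run with magnitudes at most $\alpha_0$.

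*Proof:* Take

$$L(\theta)=\tfrac12\theta^\top H\theta,\qquad H=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\hat\theta_1=(2,1)^\top.$$

Let $a=2/13$, $\alpha=0.9$, $\gamma=0.15$, $\alpha_0=2$, and $\alpha_1=1$. Let each $\epsilon_k$ be zero with probability $1/2$ and standard normal otherwise. Let the perturbation components be uniform on $\{\pm1,\pm2\}$.

If $\Delta_1=(1,2)^\top$, then $\Delta_1^\top H\hat\theta_1=13$ and $W_1=(1,1/2)^\top$. If in addition all the noise terms vanish, then $\hat\theta_k=0$ for $k\ge2$. Hence $\Pr(\hat\theta_{n+1}=0)\ge2^{-n-4}$.

A Bernoulli run satisfies

$$\theta_{k+1}=(I-a_kS_kS_k^\top H)\theta_k-\frac{a_k\epsilon_k}{2c_kb_k}S_k.$$

The matrix has determinant $1-a_kS_k^\top HS_k\ge1/13$, so it is invertible. Condition on the signs and on the set of iterations with normal noise.

If this set is empty, $\theta_{n+1}$ belongs to a finite set of nonzero vectors that does not depend on the magnitudes. Otherwise, condition also on all but one normal variable $\epsilon_k$. Then $\theta_{n+1}=x+\epsilon_kv/b_k$, where $v$ belongs to another such finite set.

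For small $t$, it follows that $\Pr(|\theta_{n+1}|\le t)\le C_nt$, uniformly over $b_k\le2$. Choose $t$ small enough that also $C_nt<2^{-n-4}$. □

The radius here depends on $n$, so the example does not conflict with the asymptotic result of [2].

## IV. A TWO-DIMENSIONAL STUDY WITH FREE GAINS

We now let the Bernoulli run choose all its gains and magnitudes with full knowledge of the loss. Since (1) depends on $c_k$ and $\Delta_k$ only through their product, we set $c_k=1$.

**Proposition 4:** Let $p=2$ and $\hat\theta_1=(1,1)^\top$. Let the $\epsilon_k$ be independent fair signs, independent of the perturbations. For every $n\ge1$ there are a $C^\infty$ loss satisfying A4) and an SPSA run with the following properties. The run has nonnegative gains and, at each iteration, i.i.d. symmetric perturbation components. Its MSE after $n$ iterations is strictly below the infimum over all Bernoulli runs with deterministic $a_k\ge0$ and $b_k>0$.

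*Proof:* We first find the best Bernoulli run for a quadratic. We then modify the loss at points that no competitive Bernoulli run can measure.

Let $L_0(\theta)=\theta^\top H\theta/2$ with $H=\operatorname{diag}(1,2)$. Without noise, a Bernoulli run on $L_0$ satisfies $\theta_{k+1}=\theta_k-a_kS_kS_k^\top H\theta_k$. Let $m(a_1,\dots,a_n)$ be its MSE.

For any loss and noise, a Bernoulli step preserves the component of $\theta_k$ orthogonal to $S_k$. Therefore

$$E|\theta_{k+1}|^2\ge\tfrac12E|\theta_k|^2.\tag{20}$$

On the nonempty set $\{m\le2\}$, (20) keeps every $E|\theta_k|^2$, $k\le n+1$, between $2^{1-n}$ and $2^{n+1}$. Moreover,

$$E|\theta_{k+1}|^2=E\big[|\theta_k|^2-2a_k\theta_k^\top H\theta_k+2a_k^2|H\theta_k|^2\big].\tag{21}$$

The gains are thus bounded on this set, and $m$ attains a minimum $m_*\le2$. Fix minimizing gains. By (21), $a_n>0$.

For this run, put $m_0=E|\theta_n|^2/2$. We claim that $m_*>m_0$. Equality in (20) at $k=n$ would force $\theta_n=2a_nH\theta_n$ almost surely, so $\theta_n$ would lie on one fixed coordinate axis. From a point $(x,y)$, the two possible successors at iteration $k$ differ by $\pm(4a_ky,2a_kx)$. Hence, if $\theta_{k+1}$ lies almost surely on a fixed axis, then so does $\theta_k$. It is the same axis if $a_k=0$ and the other axis if $a_k>0$. This contradicts $\theta_1=(1,1)^\top$ and proves the claim.

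Let $t,\zeta\in(0,1)$ and $b>0$ be parameters, to be chosen in this order. Let $\mathcal Z$ consist of the eight points $b(\pm1,\pm(1+\zeta))$ and $b(\pm(1+\zeta),\pm1)$. For $z\in\mathcal Z$, put

$$w_z=(1/z_1,1/z_2)^\top,\qquad v_z=\frac{w_z}{a_n|w_z|^2}-Hz.$$

Take a smooth function $\chi$ that equals one for $|x|\le1/4$ and zero for $|x|\ge1/2$, and define

$$L(\theta)=L_0(\theta)+t\zeta\sum_{z\in\mathcal Z}\chi\Big(\frac{\theta-z}{\zeta b}\Big)\,v_z^\top(\theta-z).$$

The added terms have disjoint supports, at distance more than $\zeta b/5$ from the two diagonals of the plane. Since $|v_z|=O(b)$, their Hessians are $O(t)$, uniformly in $\zeta$ and $b$. Fix $t$ so small that $I/2\preceq\nabla^2L\preceq3I$. Then A4) holds with $\theta^*=0$.

Consider any Bernoulli run on $L$ with MSE at most $2$. By (20), $E|\theta_k|^2\le2^{n+1}$. Each history has probability at least $8^{-n}$, so $|\theta_k|^2\le2\cdot16^n$ on every history. For $b$ large, independently of the run, all measurements are then taken within $\zeta b/5$ of a diagonal, where $L=L_0$. Given the signs, the final iterate is affine in the noise. By Jensen's inequality, its MSE is at least $m_*$. Thus no Bernoulli run on $L$ has MSE below $m_*$.

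For the competing run, use the minimizing gains. Use components $\pm b$ for $k<n$, and components uniform on $\{\pm b,\pm(1+\zeta)b\}$ for $k=n$. The iterates stay bounded as $b\to\infty$, and the noise changes them by $O(1/b)$. It therefore suffices to compute without noise.

With probability $1/2$, the last perturbation lies on a diagonal, and the conditional MSE is $m_*$. Otherwise it is a uniform point $z\in\mathcal Z$. Since $v_{-z}=-v_z$, for large $b$ the last step then maps $\theta$ to

$$(1-t\zeta)\big(\theta-a_nw_zz^\top H\theta\big)+t\zeta\Big(\theta-\frac{w_zw_z^\top\theta}{|w_z|^2}\Big).$$

Average over $z$ and over $\theta=\theta_n$. The mean square of the first vector is given by (21), with the factor $2$ in its last term replaced by

$$1+\tfrac12\big[(1+\zeta)^2+(1+\zeta)^{-2}\big]=2+O(\zeta^2).$$

It therefore equals $m_*+O(\zeta^2)$. The second vector has mean square $m_0$, because $w_zw_z^\top/|w_z|^2$ averages to $I/2$. By convexity, the MSE of the competing run is at most

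$$m_*-\tfrac12t\zeta(m_*-m_0)+O(\zeta^2)+O(1/b).$$

Choosing $\zeta$ small and then $b$ large makes this less than $m_*$. □

For $n=1$, the example satisfies A1)–A4), with $a=a_1$ and any admissible exponents having $\alpha<1$. The condition on $\eta_n$ in Proposition 2 therefore cannot be deleted.

## V. CONCLUDING REMARKS

The results rest on one comparison. For a quadratic loss, any allowable SPSA run equals a Bernoulli run plus an error with conditional mean zero. Under A1)–A4), the conditional mean is no longer zero, but it is proportional to $\rho^2-\xi^{-2}$ with a coefficient that vanishes, relative to the estimation error, as $n$ grows. This turns the asymptotic MSE optimality of [2] into exact optimality for all $n\ge n_0$. It also extends the conclusion to dependent components and to the criteria in (6).

We have not computed numerical values of $\eta_*$ or $n_0$, and the results do not cover laws without the symmetries in A3). It also remains open whether the probability criterion has an exactly Bernoulli maximizer for large $n$ when the region is fixed in the normalized scale.
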